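# Identification and Estimation of Layer Distributions for Multi-layer Networks via Node Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer graphon model of He, Huang, Jing and Li, $K$ network layers share $n$ nodes, and each layer has a latent position. We ask how closely the distribution of a layer's probability matrix is determined when $K$ is unlimited. The loss is the squared Frobenius distance, divided by $n^2$, under an optimal coupling. We assume uniform latent positions and a graphon that is $\alpha$-Hölder in the node positions ($0<\alpha\le1$) and Lipschitz in the layer position, on pieces longer than $\delta\in[1/n,1/4]$. For every $K\ge n^5$, we prove that the minimax risk is
$$\frac1{n^2}\left\{\frac1{\log K}+\frac1{n^{2\alpha}}+\frac1{(n\delta)^2}\right\}$$
up to a power of $\log n$. The last two terms give the ambiguity left by infinitely many layers. For $\alpha=1$ and fixed $\delta$ it is $n^{-4}$, while an individual layer cannot be estimated with worst-case error below order $n^{-2}$. The gain depends on smoothness across nodes and disappears when $\delta=1/n$. Our estimators use exhaustive search.

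**Keywords:** Multi-layer networks; Graphon; Identifiability; Minimax rate; Wasserstein distance

## 1. Introduction

Many network data sets record one set of nodes under a large number of conditions. Trade between the same countries is reported for hundreds of commodities, and connectivity between the same brain regions is measured across subjects and tasks. In these multi-layer networks it is often easier to add a layer than a node. The variation from layer to layer can then be of more interest than any single layer.

Graphons give a nonparametric description of such data. For one layer, Gao et al. (2015) found the minimax rate for the edge probabilities, and Zhang et al. (2017) developed neighborhood smoothing. He et al. (2026) model several layers by a ternary graphon $f(\xi_i,\xi_j,\eta_k)$ with a latent layer position $\eta_k$. Related models and estimators appear in Chandna and Maugis (2020), Guo et al. (2026) and Song and Olhede (2026). He et al. state that the mean squared error of their estimator levels off near $n^{-1}$ once $K>n^2\log n$, and attribute this to the limited number of nodes. This suggests a question about the model itself: *what do infinitely many layers on $n$ nodes determine?*

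Each layer is seen once, so its own probability matrix remains uncertain. The distribution of these matrices, which we call the layer distribution, might be known much more precisely. It is not exactly identified, however. The data reveal only those moments in which each edge probability has degree at most one. He et al. meet the same obstruction when they try to estimate the inner product of a layer with itself.

Given the node positions, a layer follows a mixture of Bernoulli product distributions. The relevant work on these mixtures falls into two groups. The first assumes that all $t$ coordinates have the same success probability, as in an Erdős–Rényi layer. Tian et al. (2017) recover the mixing distribution to Wasserstein error $1/t$, and Vinayak et al. (2019) obtain $1/t+(t\log K)^{-1/2}$ for $t\le K^{2/9-\epsilon}$. These are the closest precedents for our rate. The second group allows different coordinates. It includes exact identifiability for finite mixtures (Allman et al., 2009; Tahmasebi et al., 2018; Gordon et al., 2023) and asymptotic identifiability for latent trait models (Douglas, 2001; Cui and Xu, 2026). These results use genericity, separation, monotonicity or nondegeneracy conditions, which a Lipschitz graphon need not satisfy. Gordon et al. suggest transport distance as a possible way to dispense with separation.

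Our argument uses node smoothness in place of those conditions. We show that multi-affine polynomials can turn entrywise knowledge of a probability matrix into equally accurate knowledge in the unnormalized Frobenius norm, up to logarithms. Node smoothness turns the Frobenius bound into a better entrywise bound, and the two steps can be repeated.

There are three contributions, for the family described in the abstract. First, we determine the worst-case ambiguity of the layer distribution up to logarithms. The two models being compared may have unrelated node positions, provided that neither set of positions has large gaps. Second, we determine the minimax risk up to logarithms for all $K\ge n^5$. For Lipschitz graphons with fixed $\delta$, the rate keeps improving until $\log K$ is about $n^2$. Finally, we prove a stability theorem for Bernoulli product mixtures under a lower bound on local mass and a condition that differences between support points spread over many coordinates. To our knowledge, these Frobenius bounds are new.

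## 2. Methodology

### 2.1. The layer distribution of a multi-layer network

Let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ be independent, unobserved and uniform on $[0,1)$. Given these positions, the edges $A_{ijk}$, $i<j$, are independent $\mathrm{Ber}\{f(\xi_i,\xi_j,\eta_k)\}$ variables. Write $A^k$ and $P^k$ for the adjacency and probability matrices of layer $k$. We identify symmetric matrices having zero diagonal with vectors in $\mathbb R^p$, where $p=\binom n2$, so that $\|\cdot\|_F^2=2\|\cdot\|_2^2$.

**Definition 1 (Layer distribution).** Put $P_{f,\xi}(w)=\{f(\xi_i,\xi_j,w)\}_{i<j}$. The layer distribution $\mu_{f,\xi}$ is the law of $P_{f,\xi}(\eta)$ for uniform $\eta$, with $\xi$ held fixed.

For a probability measure $\mu$ on $[0,1]^p$, let
$$\mathbb P_\mu=\int\bigotimes_{e=1}^p\mathrm{Ber}(x_e)\,d\mu(x).$$
Given $\xi$, the layers are independent draws from $\mathbb P_{\mu_{f,\xi}}$. Infinitely many layers reveal exactly this law. Our loss is
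$$\mathcal L(\mu,\nu)=\inf_{P\sim\mu,\;P'\sim\nu}E\,\frac{\|P-P'\|_F^2}{n^2}=\frac2{n^2}W^2(\mu,\nu),$$
where the infimum is over couplings and $W$ is the quadratic Wasserstein distance on $\mathbb R^p$.

Let $n_0=\lfloor n/(7\log n)\rfloor$. We call $\xi$ *regular* if each of the $n_0$ equal cells of $[0,1)$ contains some $\xi_i$. This fails with probability at most $n_0\exp(-n/n_0)\le n^{-6}$.

### 2.2. Estimators of the layer distribution

We use least squares for moderate $K$ and a minimum distance estimator for large $K$.

*Least squares.* Let $\Theta$ consist of the sequences $(\theta^1,\dots,\theta^K)$ in $\{0,1/n,\dots,1\}^p$ with at most $2n$ distinct terms. Let $(\hat P^k)$ minimize $\sum_k\|A^k-\theta^k\|_2^2$ over $\Theta$. The estimator $\hat\mu_{\rm LS}$ is the empirical distribution of the $\hat P^k$.

*Minimum distance.* Fix a family $\mathcal F$ of graphons and put $s=\lceil K^{1/4}\rceil$. To each pair $(f,\xi)$, with $f\in\mathcal F$ and $\xi$ regular, associate the list $P_{f,\xi}(j/s)$, $0\le j<s$, with entries rounded down to multiples of $1/s$. Select one pair for each list that occurs, and let $\mathcal M$ be the resulting finite set of layer distributions. Let $\mathcal E$ consist of the events $\{y:\mathbb P_\mu(y)>\mathbb P_\nu(y)\}$ for $\mu,\nu\in\mathcal M$. Following Yatracos (1985), choose
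$$\hat\mu_{\rm MD}\in\arg\min_{\mu\in\mathcal M}\ \max_{D\in\mathcal E}|\mathbb P_\mu(D)-\hat{\mathbb P}(D)|,$$
where $\hat{\mathbb P}$ is the empirical law of the layers.

Set $\hat\mu=\hat\mu_{\rm MD}$ if $\log K\ge10(6\log n)^{c_0}$, where $c_0$ is the constant in Theorem 3 below. Otherwise set $\hat\mu=\hat\mu_{\rm LS}$.

## 3. Theoretical properties

We work with the following family. For $\alpha=1$ it is the piecewise Lipschitz family of He et al. (2026), with a common Lipschitz constant.

**Definition 2 (Piecewise Hölder multi-graphon family).** The family $\mathcal F=\mathcal F^\alpha_{\delta;L}$ consists of the functions $f:[0,1)^3\to[0,1]$ that are symmetric in their first two arguments and satisfy the following conditions.

1. There are two partitions of $[0,1)$, into node pieces and layer pieces, by intervals $[a,b)$ longer than $\delta$.
2. If $u,u'$ lie in one node piece, then $|f(u,v,w)-f(u',v,w)|\le L|u-u'|^\alpha$.
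3. If $w,w'$ lie in one layer piece, then $|f(u,v,w)-f(u,v,w')|\le L|w-w'|$.

In all statements about graphons, $\alpha\in(0,1]$ and $L\ge1$ are fixed, $1/n\le\delta\le1/4$, and $n$ exceeds a constant depending on $(\alpha,L)$. The positive constants $c,C$ depend only on $(\alpha,L)$, and $\kappa$ is universal. Write
$$r(n,K)=\frac1{n^2}\left\{\frac1{\log K}+\frac1{n^{2\alpha}}+\frac1{(n\delta)^2}\right\},$$
with the first term omitted when $K=\infty$.

**Theorem 1.**

(i) *Let $f,f'\in\mathcal F$, and let $\xi,\xi'$ be regular. If $\mathbb P_{\mu_{f,\xi}}=\mathbb P_{\mu_{f',\xi'}}$, then*
$$\mathcal L(\mu_{f,\xi},\mu_{f',\xi'})\le C(\log n)^\kappa\,r(n,\infty).$$
*Moreover, for every $w$ there is a $w'$ for which $n^{-2}\|P_{f,\xi}(w)-P_{f',\xi'}(w')\|_F^2$ obeys the same bound.*

(ii) *There are $f,f'\in\mathcal F$ such that, with probability at least $c$, the vector $\xi$ is regular, $\mathbb P_{\mu_{f,\xi}}=\mathbb P_{\mu_{f',\xi}}$, and $\mathcal L(\mu_{f,\xi},\mu_{f',\xi})\ge c\,r(n,\infty)$.*

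For fixed $\delta$, part (i) bounds the *unnormalized* Frobenius ambiguity by $n^{-\alpha}$, up to logarithms. The proof of (ii) shows that a single entry can already be ambiguous by order $n^{-\alpha}$. In the worst case, all $\binom n2$ entries together are therefore essentially no more ambiguous than one.

Theorem 1 also applies when edges are retained independently with a known probability $q>0$, however small. Such thinning multiplies $E\prod_{e\in S}A_e$ by $q^{|S|}$, so the thinned law determines the original one.

**Theorem 2.** *For every $K\ge n^5$,*
$$c\,r(n,K)\le\inf_{\tilde\mu}\sup_{f\in\mathcal F}E\,\mathcal L(\tilde\mu,\mu_{f,\xi})\le\sup_{f\in\mathcal F}E\,\mathcal L(\hat\mu,\mu_{f,\xi})\le C(\log n)^\kappa\,r(n,K).$$
*The lower bound holds even if $\xi$ is revealed.*

For $\alpha=1$ and fixed $\delta$, the rate is $(n^2\log K)^{-1}+n^{-4}$. This is the square of the rate for $p$ identical trials. Up to logarithms, the whole Lipschitz family is thus no harder than its Erdős–Rényi subfamily. For comparison, standard arguments give the error for individual layers.

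**Proposition 1.** *For $K\ge n^3$ and $f\in\mathcal F$, least squares satisfies*
$$\frac1{Kn^2}\sum_kE\|\hat P^k-P^k\|_F^2\le \frac{C\log n}{n^2}.$$
*For every $K$ and every estimator, the supremum of this risk over $\mathcal F$ is at least $c/n^2$.*

With many layers, node smoothness therefore affects the minimax error for individual layers by at most a logarithm. For the layer distribution, it moves the limiting error from $n^{-2}$ to $n^{-4}$. The next definition isolates the property responsible.

**Definition 3 (Spread measure).** Let $m,N\ge1$. A probability measure $\mu$ on $[0,1]^p$ is *$(m,N)$-spread* if all $x,y$ in its support $\mathcal X_\mu$ satisfy
$$\mu\{z:\|z-x\|_2\le1/m\}\ge1/N,\qquad m\|x-y\|_\infty^2\le\|x-y\|_2.\tag{1}$$

**Theorem 3.** *There is a universal constant $c_0\ge2$ with the following property. Let $\mu,\nu$ be $(m,N)$-spread, let $\ell\ge\max\{2,\log(Npm)\}$, and let $\varepsilon\ge\ell^{c_0}/m$. If*
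$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le\exp\{-\ell^{c_0}(1+\varepsilon^{-2})\},$$
*then $W(\mu,\nu)$ and the Euclidean Hausdorff distance $d_H(\mathcal X_\mu,\mathcal X_\nu)$ are at most $\varepsilon$.*

No condition is imposed on the difference between a point of $\mathcal X_\mu$ and a point of $\mathcal X_\nu$. This is what permits unknown node positions.

## 4. Proofs

In Sections 4.1 and 4.2 all constants are universal. Since $\ell\ge2$, they can be absorbed into powers of $\ell$. We write $[p]=\{1,\dots,p\}$.

### 4.1. A partition of unity by entire functions

In this subsection $\|\cdot\|$ is the maximum norm, and $(z_a)_{a\in\mathcal C}$ is a finite family in $\mathbb R^M$. We assume that $|\mathcal C|$, $M$ and the diameter of the family are at most $\exp(5\ell)$.

A *rule* is a finite family $(H_o)$ of real functions on $\mathbb R^M$ with $\sum_oH_o\equiv1$. Its indices are called outcomes, and negative values are allowed. The rule is *sharp* at $y$, with outcome $o$, if $H_o(y)=1$ and the other functions vanish at $y$. It has *cost* at most $d$ if:

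- each $H_o$ is a linear combination of indicators of Borel sets that depend on at most $d$ coordinates;
- the absolute values of all the coefficients, over all outcomes, sum to at most $(5M)^d$.

Running a rule $H$ and then, on outcome $o$, a rule $H^o$ means forming the rule $(H_oH^o_{o'})_{o,o'}$. Costs add. The result is sharp at $y$ if $H$ is sharp there with outcome $o$ and $H^o$ is also sharp there. Merging outcomes, by adding their functions, preserves sharpness and does not increase cost.

The first lemma combines the halving algorithm (Littlestone, 1988) with nested random sampling, as used for isolation and probabilistic polynomials (Valiant and Vazirani, 1986; Tarui, 1993).

**Lemma 1.** *For every $\sigma>0$ there is a rule with outcomes in $\mathcal C$ and cost at most $C\ell^3$ with the following property. If $\|y-z_b\|\le\sigma$, the rule is sharp at $y$, and its outcome $a$ satisfies $\|z_a-z_b\|\le C_0\ell\sigma$.*

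*Proof. Step 1: listing a small set.* Let $(\chi_\beta)$ be at most $2M$ indicators, each depending on one coordinate. For an index set $O$ of size at most $q$, put
$$H_O=\sum_{O'\supseteq O,\ |O'|\le q}(-1)^{|O'\setminus O|}\prod_{\beta\in O'}\chi_\beta.$$
Inclusion–exclusion gives $\sum_OH_O\equiv1$. It also shows that the rule is sharp at $y$, with outcome $\{\beta:\chi_\beta(y)=1\}$, whenever that set has size at most $q$. The absolute coefficients sum to at most $\sum_{j\le q}(4M)^j\le(5M)^q$, so the cost is at most $q$.

*Step 2: checking a proposal $u\in\mathbb R^M$.* For $\beta=(j,\pm)$, put $\Delta_\beta(y)=\pm(y_j-u_j)$. Let $I=\lceil\log_2(8M)\rceil$, $q=\lceil\log_2(I|\mathcal C|)\rceil$, and
$$D_{b,i}=\{\beta:\Delta_\beta(z_b)>(2i+1)\sigma\}.$$
There are sets $\emptyset=\mathcal I_0\subseteq\dots\subseteq\mathcal I_I=[M]\times\{\pm\}$ such that, for all $b$ and $0\le i<I$,
$$D_{b,i}\cap\mathcal I_i=\emptyset\quad\Longrightarrow\quad|D_{b,i}\cap\mathcal I_{i+1}|\le q.\tag{2}$$
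To see this, obtain $\mathcal I_i$ by keeping each element of $\mathcal I_{i+1}$ independently with probability $1/2$. Then $\mathcal I_0\ne\emptyset$ has probability at most $1/4$. Some instance of (2) fails with probability at most $I|\mathcal C|2^{-q-1}\le1/2$.

For $i=1,\dots,I$, use Step 1 to list
$$\mathcal V_i=\{\beta\in\mathcal I_i:\Delta_\beta(y)>2i\sigma\}.$$
Stop at the first nonempty list and return its first element. If all the lists are empty, accept $u$. The cost is at most $Iq$.

Suppose $\|y-z_b\|\le\sigma$. If $\mathcal V_i=\emptyset$, as holds for $i=0$, then $D_{b,i}\cap\mathcal I_i=\emptyset$. Since $\mathcal V_{i+1}\subseteq D_{b,i}\cap\mathcal I_{i+1}$, (2) gives $|\mathcal V_{i+1}|\le q$. Every listing that is reached is therefore sharp. The rule either returns $\beta$ with $\Delta_\beta(z_b)>0$, or accepts, in which case $\|z_b-u\|\le(2I+1)\sigma$.

*Step 3: halving.* Start with all of $\mathcal C$ as candidates. Apply Step 2 to a coordinatewise median $u$ of the candidate points. If it returns $\beta$, keep only the candidates with $\Delta_\beta(z_a)>0$ and repeat. If it accepts, output an $a\in\mathcal C$ minimizing $\|z_a-u\|$. If no candidates remain, output a fixed index.

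Each return removes at least half of the candidates, so there are at most $1+\log_2|\mathcal C|$ rounds. When $\|y-z_b\|\le\sigma$, every round is sharp and $b$ is never removed. Hence some $u$ is accepted, and $\|z_a-z_b\|\le(4I+2)\sigma$. ∎

**Lemma 2.** *There are entire functions $(G_a)_{a\in\mathcal C}$ on $\mathbb C^M$, real on $\mathbb R^M$ and summing to one, such that, for all $b\in\mathcal C$ and $\zeta\in\mathbb C^M$,*
$$\sum_a|G_a(z_b+\zeta)|\exp\|z_a-z_b\|\le C\exp(\gamma\|\zeta\|),\tag{3}$$
$$\sum_a|G_a(\zeta)|\le\exp\{\gamma(1+\|\operatorname{Im}\zeta\|)\}.\tag{4}$$
*Here $\gamma=C\ell^{12}\ge1$.*

*Proof. Step 1: combining scales.* Put $\sigma=1/(3C_0\ell)$, and let $D=2^{s_1}$ be the least power of two that is at least $\exp(5\ell)$. Run the rules of Lemma 1 with radii $2^s\sigma$, $0\le s\le s_1$, and call their outcomes $a_s$. As in Lepskii (1990), output $a_s$ for the least $s$ satisfying
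$$\|z_{a_s}-z_{a_{s'}}\|\le\tfrac23\,2^{s'}\quad\text{for all }s'\ge s.$$
This defines a rule $(H_a)$ of cost $d\le C\ell^4$.

Suppose $\|y-z_b\|\le2^s\sigma$ with $s\le s_1$. Every outcome sequence with nonzero weight at $y$ satisfies $\|z_{a_{s'}}-z_b\|\le2^{s'}/3$ for $s'\ge s$. The selected scale is then at most $s$, and the output point is within $2^s$ of $z_b$.

Write $t=\|y-z_b\|/\sigma$ and $\omega_a=\exp\|z_a-z_b\|$. If $t\le1$, the rule is sharp and $\sum_a\omega_a|H_a(y)|\le\mathrm e$. If $t>1$, this sum is at most $(5M)^d\exp\{2\min(t,D)\}$. Hence, with $\lambda=\{d\log(5M)+2\}/\sigma\le C\ell^6$ and $B=\lambda\sigma D$,
$$\sum_a\omega_a|H_a(y)|\le\exp\{1+\min(\lambda\|y-z_b\|,B)\}.\tag{5}$$

*Step 2: a kernel.* We use a product of the kind found in Ingham (1934). With $\operatorname{sinc}\zeta=\sin\zeta/\zeta$ and $s_2=\lceil\log_2(\ell B)\rceil\le C\ell$, let
$$g(\zeta)=\prod_{s=0}^{s_2}\operatorname{sinc}(\mathrm e\zeta/2^s)^{2^{s+1}}.$$
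For complex $\zeta$ and real $t$,
$$|g(\zeta)|\le\exp(C\ell|\operatorname{Im}\zeta|),\qquad g(\mathrm it)\ge1,\qquad0\le g(t)\le\exp\{1-\min(|t|,\ell B)\}.\tag{6}$$
The first two bounds follow from $|\operatorname{sinc}\zeta|\le\exp|\operatorname{Im}\zeta|$ and $\sinh t/t\ge1$. The third is immediate for $|t|<1$. For $|t|\ge1$, take the largest $s\le s_2$ with $2^s\le|t|$; that factor alone is at most $\exp(-2^{s+1})$.

Also, $\operatorname{sinc}u\ge\exp(-u^2/4)$ for $|u|\le1$, so $g\ge1/\mathrm e$ on $[-1/\mathrm e,1/\mathrm e]$. The probability density $\psi$ proportional to $g\operatorname{sinc}^2$ therefore satisfies
$$\int\psi(t)\exp\{\min(|t|,\ell B)\}\,dt\le C,\qquad|\psi(t+\mathrm iv)|\le\frac{C\exp(C\ell|v|)}{1+t^2}.\tag{7}$$

*Step 3: smoothing.* Let $Y$ have independent coordinates with density $\psi$, and set
$$G_a(y)=E\,H_a\{y-Y/(\lambda\ell)\}.$$
Each indicator in $H_a$ is convolved in at most $d$ coordinates. By (7), the convolution extends to an entire function bounded by $C^d\exp(Cd\lambda\ell^2\|\operatorname{Im}\zeta\|)$. Summing the coefficients proves (4). The identity $\sum_aG_a=1$ extends from $\mathbb R^M$ to $\mathbb C^M$.

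By Jensen's inequality and (7),
$$E\exp\{\min(\|Y\|/\ell,B)\}\le(CM)^{1/\ell}\le C.$$
Together with (5), this gives, for real $y$,
$$\sum_a\omega_a|G_a(y)|\le C\exp\{\min(\lambda\|y-z_b\|,B)\}.\tag{8}$$

*Step 4: complex arguments.* Fix $\zeta$, put $\rho=\|\zeta\|$, and choose $|\theta_a|=1$ with $\theta_aG_a(z_b+\zeta)\ge0$. Define the entire function
$$F(t)=g(\lambda\rho t)\sum_a\theta_a\omega_aG_a(z_b+\operatorname{Re}\zeta+t\operatorname{Im}\zeta).$$
By (4) and (6), its exponential type is at most $C\ell^{12}\rho$. By (6) and (8), $|F|\le C\exp(\lambda\rho)$ on the real line. An entire function of exponential type at most $\tau$ that is bounded on $\mathbb R$ satisfies $|F(\mathrm i)|\le\exp(\tau)\sup_{\mathbb R}|F|$ (Boas, 1954, Theorem 6.2.4). Since $g(\mathrm i\lambda\rho)\ge1$, this proves (3). ∎

### 4.2. Comparing two spread measures

Let $\mu,\nu,\ell$ be as in Theorem 3, and put $\mathcal X=\mathcal X_\mu\cup\mathcal X_\nu$. Choose a maximal set $\mathcal C\subseteq\mathcal X$ whose pairwise Euclidean distances exceed $2/m$. By (1), $|\mathcal C|\le2N$. Every $x\in\mathcal X$ has a point $x^*\in\mathcal C$ within distance $2/m$.

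The union $\mathcal X$ need not satisfy the second condition in (1). We measure the failure by
$$h=\sup_{x,y\in\mathcal X}\left(\frac m2\|x-y\|_\infty^2-\|x-y\|_2\right)\ge0,$$
so that
$$\|x-y\|_\infty^2\le2(\|x-y\|_2+h)/m\qquad(x,y\in\mathcal X).\tag{9}$$
Let $\Gamma=12\ell^2\gamma$. Call $R>0$ *admissible* if
$$mR^2\ge\Gamma^2(R+h).\tag{10}$$
This implies $1/m\le R/\Gamma^2$ and $h/m\le R^2/\Gamma^2$.

A polynomial is multi-affine if it has degree at most one in each variable. Such a polynomial $T$ satisfies
$$\int T\,d\mu=\int T\,d\mathbb P_\mu.\tag{11}$$
An *$(R,\Lambda)$-locator* is a family $Q=(Q_a)_{a\in\mathcal C}$ of real multi-affine polynomials with
$$\sum_aQ_a\equiv1,\qquad\sum_a|Q_a(x)|\exp(\|x-a\|_2/R)\le\Lambda\quad(x\in\mathcal X).$$
It acts as an estimator of $x$ that is allowed negative probabilities. Its size is $\|Q\|=\max_{x\in[0,1]^p}\sum_a|Q_a(x)|$.

Localizing with one part of the data and then applying polynomials to another part is the idea of local moment matching (Han et al., 2018). The next lemma iterates this idea with signed weights.

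**Lemma 3.** *If $R$ is admissible, then for each $e\in[p]$ there is a $(3R,\ell^{C_1})$-locator that does not involve $x_e$ and has size at most $\exp\{\ell^{C_1}(1+R^{-2})\}$.*

*Proof. Step 1: splitting the coordinates.* Let $J=\lceil\log_2\ell\rceil\le\ell$. Assign the coordinates independently and uniformly to sets $S_1,\dots,S_J$. Write $u_S$ for $u$ with the coordinates outside $S$ set to zero. Since $1-\exp(-t)\ge t/2$ on $[0,1]$, every $u\ne0$ satisfies
$$E\exp\left(-\frac{\|u_{S_i}\|_2^2}{\|u\|_\infty^2}\right)\le\exp\left(-\frac{\|u\|_2^2}{2J\|u\|_\infty^2}\right).$$
As $4N^2J<\exp(6\ell)$, Markov's inequality and a union bound give a partition with
$$\|u_{S_i}\|_2^2\ge\|u\|_2^2/(2J)-6\ell\|u\|_\infty^2$$
for all $i$ and all $u\in\mathcal C-\mathcal C$. Now delete $e$ from its part, which loses at most another $\|u\|_\infty^2$. By (9),
$$\|u\|_2^2\le\ell^2\|u_{S_i}\|_2^2+28\ell^2(\|u\|_2+h)/m.$$
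Solving this inequality and using (10) gives
$$\|u\|_2\le\ell\|u_{S_i}\|_2+28\ell^2/m+6\ell\sqrt{h/m}\le\ell\|u_{S_i}\|_2+R.\tag{12}$$

*Step 2: constructing a refinement.* Put $R_0=\max(\sqrt p,R)$ and $R_i=\sqrt{R_{i-1}R}\ge R$. Giving constant weight one to a fixed point of $\mathcal C$ defines an $(R_0,3)$-locator of size one.

Suppose $Q$ is an $(R_{i-1},\Lambda)$-locator that involves only coordinates in $S_1\cup\dots\cup S_{i-1}$. Put $\tau=\ell/R_i\le m$. Let $V$ be the matrix with rows
$$\tau\,(a-a')_{S_i}/\|(a-a')_{S_i}\|_2,\qquad(a,a')\in\mathcal C^2,$$
where $0/0=0$. By (12),
$$\|a-a'\|_2/R_i\le\|V(a-a')\|_\infty+1.\tag{13}$$
There are $M\le4N^2$ rows, and the family $(Va)_{a\in\mathcal C}$ has diameter at most $m\sqrt p$. Let $G_a$ be the functions that Lemma 2 gives for this family.

Let $Z$ have independent coordinates $2\exp(\mathrm i\vartheta)$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Each coordinate has mean one, and its higher powers have mean zero. For $b\in\mathcal C$, define
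$$U_a^b(x)=E\,G_a\big[V\{b+(x-b)\circ Z\}\big],$$
where $\circ$ is the entrywise product. The expectation retains exactly the multi-affine terms of the Taylor series at $b$. A similar averaging device appears in Ortega-Cerdà et al. (2009). Thus $U_a^b$ is a real multi-affine polynomial in the coordinates $S_i$, and $\sum_aU_a^b\equiv1$.

*Step 3: bounding the refinement.* Put $\zeta=V\{(x-b)\circ(Z-\mathbf1)\}$. Let $X$ be the real or imaginary part of a coordinate of $\zeta$. Each row of $V$ has Euclidean norm at most $\tau$, so Hoeffding's lemma gives
$$E\exp(tX)\le\exp(2t^2\tau^2\|x-b\|_\infty^2).$$
Since $\|\zeta\|_\infty$ is at most twice the largest of the $4M$ variables $\pm X$,
$$E\exp(\gamma\|\zeta\|_\infty)\le\{E\exp(\ell\gamma\|\zeta\|_\infty)\}^{1/\ell}\le C\exp(8\ell\gamma^2\tau^2\|x-b\|_\infty^2).\tag{14}$$
For $x\in\mathcal X$, (9) and (10) bound the last exponent by
$$\frac{\Gamma^2(\|x-b\|_2+h)}{mR_{i-1}R}\le\frac{\|x-b\|_2}{R_{i-1}}+1.$$
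The argument of $G_a$ is $Vx^*+V(x-x^*)+\zeta$. By (10), $\gamma\|V(x-x^*)\|_\infty\le2\gamma\tau/m\le1$ and $\|x-x^*\|_2\le R_i$. Combining (3), (13) and (14), we obtain
$$\sum_a|U_a^b(x)|\exp(\|x-a\|_2/R_i)\le C\exp(\|x-b\|_2/R_{i-1}).$$
The polynomials $Q'_a=\sum_bQ_bU_a^b$ are multi-affine, because the two factors use disjoint coordinates. They therefore form an $(R_i,C\Lambda)$-locator.

For arbitrary $x\in[0,1]^p$, the imaginary part of the argument of $G_a$ is $\operatorname{Im}\zeta$, and $\|x-b\|_\infty\le1$. Thus (4) and (14) give
$$\|Q'\|\le C\exp(\gamma+8\ell^3\gamma^2/R^2)\|Q\|.$$

*Step 4: iterating.* Since $R_0/R\le m\sqrt p\le\exp(\ell)$, we have $R_J=R(R_0/R)^{2^{-J}}\le3R$. The final value of $\Lambda$ is $3C^J\le\ell^{C_1}$. Multiplying the $J$ size bounds completes the proof. ∎

The next lemma uses a locator to compare the two measures. It also bounds the quantity $h$ on which the locator depends.

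**Lemma 4.** *There is a universal $C_2$ such that, if $R$ is admissible and*
$$\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le\exp\{-\ell^{C_2}(1+R^{-2})\},\tag{15}$$
*then $W(\mu,\nu)$, $d_H(\mathcal X_\mu,\mathcal X_\nu)$ and $h$ are at most $\ell^{C_2}R$.*

*Proof.* Fix $e$, and take $Q$ from Lemma 3. Put $\Lambda=\ell^{C_1}$, $\rho=12\Lambda R$, and
$$\phi_a(x)=\frac{\exp(-\|x-a\|_2/\rho)}{\sum_{a'\in\mathcal C}\exp(-\|x-a'\|_2/\rho)},\qquad T_a=\sum_b\phi_a(b)Q_b.$$
The $T_a$ are multi-affine, omit $x_e$, and sum to one. On the cube, $\sum_a|T_a|\le\|Q\|$.

The function $\log\phi_a$ is $(2/\rho)$-Lipschitz. Also, $\exp(\theta t)-1\le\theta\exp(t)$ for $0\le\theta\le1$ and $t\ge0$. Taking $\theta=6R/\rho$, we obtain, for $x\in\mathcal X$,
$$|T_a(x)-\phi_a(x)|\le\phi_a(x)\sum_b|Q_b(x)|\{\exp(2\|x-b\|_2/\rho)-1\}\le\phi_a(x)/2.$$
On $\mathcal X$, the denominator of $\phi_a$ lies between $1/2$ and $2N$. Hence $T_a$ is positive there, with
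$$\frac1{4N}\exp(-\|x-a\|_2/\rho)\le T_a(x)\le3\exp(-\|x-a\|_2/\rho).\tag{16}$$

Let $\pi_a=\int T_a\,d\mu$ and $\pi_a'=\int T_a\,d\nu$. Both $T_a$ and $x_eT_a$ are multi-affine. For large enough $C_2$, (11) and (15) give
$$\max\left\{\sum_a|\pi_a-\pi'_a|,\ \max_a\left|\int x_eT_a\,d(\mu-\nu)\right|\right\}\le2\|Q\|\,\mathrm{TV}(\mathbb P_\mu,\mathbb P_\nu)\le\Delta,\tag{17}$$
where $\Delta=1/(32N^2m^2p)$.

Each $a$ belongs to one of the two supports. By (1) and (16), $\max(\pi_a,\pi'_a)\ge1/(8N^2)$. By (17), both numbers are at least $1/(16N^2)$. Define probability measures $d\mu_a=T_a\,d\mu/\pi_a$ and $d\nu_a=T_a\,d\nu/\pi_a'$. Under either measure, $\exp(\|z-a\|_2/\rho)$ has mean at most $48N^2$. Integrating the resulting tail bound gives
$$\int\|z-a\|_2^2\,d\mu_a\le\rho_1^2,\qquad\int\|z-a\|_2^2\,d\nu_a\le\rho_1^2,\tag{18}$$
where $\rho_1=C\ell\rho\ge2/m$.

Every $a$ is therefore within $\rho_1$ of both supports, so $d_H\le2\rho_1$. Since $\mu=\sum_a\pi_a\mu_a$, the measure $\mu$ is within Wasserstein distance $\rho_1$ of the law $(\pi_a)$ on $\mathcal C$. The same holds for $\nu$ and $(\pi'_a)$. Consequently,
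$$W(\mu,\nu)\le2\rho_1+\sqrt{p\Delta}\le3\rho_1.$$

To bound $h$, it suffices to consider $x\in\mathcal X_\mu$ and $y\in\mathcal X_\nu$. Take $a=y^*$, and let $\bar x_e$ and $\bar y_e$ be the means of coordinate $e$ under $\mu_a$ and $\nu_a$. By (17),
$$|\bar x_e-\bar y_e|\le2\Delta/\pi_a\le1/m.$$
Apply (1) within each support separately. Jensen's inequality and (18) give
$$m(x_e-\bar x_e)^2\le\int\|x-z\|_2\,d\mu_a(z)\le\|x-y\|_2+2\rho_1,\qquad m(y_e-\bar y_e)^2\le2\rho_1.$$
Using $(s+t+u)^2\le2s^2+4t^2+4u^2$, we conclude that
$$\frac m2(x_e-y_e)^2\le\|x-y\|_2+7\rho_1.$$
The coordinate $e$ was arbitrary, and $\rho_1$ does not depend on it. Hence $h\le7\rho_1$. ∎

**Proof of Theorem 3.** Put $R_*=\varepsilon/\ell^{C_2}$. For large enough $c_0$, we have $mR_*\ge2\Gamma^2\ell^{C_2}$, and (15) holds for every $R\ge R_*$.

Suppose $R_*$ is not admissible. Then the positive root $R$ of $mR^2=\Gamma^2(R+h)$ exceeds $R_*$. This root is admissible, so Lemma 4 gives $h\le\ell^{C_2}R$. It follows that
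$$mR=\Gamma^2(1+h/R)\le2\Gamma^2\ell^{C_2}\le mR_*,$$
a contradiction. Thus $R_*$ is admissible, and Lemma 4 proves the theorem. ∎

### 4.3. Application to multi-layer graphons

**Lemma 5.** *If $f\in\mathcal F$ and $\xi$ is regular, then $\mu_{f,\xi}$ is $(m,N)$-spread, with*
$$m=\max\{1,\ c\min(n^\alpha,n\delta)/\log n\}\le n,\qquad N=Ln^2.$$
*Its support is the closure of $\{P_{f,\xi}(w):0\le w<1\}$.*

*Proof.* Every $w$ belongs to an interval of length $1/N$ inside its layer piece. On this interval, $P_{f,\xi}$ stays within Euclidean distance $1/n$ of $P_{f,\xi}(w)$. This proves the first condition in (1). Shorter intervals show that $P_{f,\xi}(w)$ lies in the support.

Now let $u=P_{f,\xi}(w)-P_{f,\xi}(w')$ and $\rho=\|u\|_\infty=|u_{ij}|\in(0,1]$. Put $t=\min\{\delta,(\rho/(8L))^{1/\alpha}\}$. Choose intervals of length $t$ containing $\xi_i$ and $\xi_j$, each inside its node piece. For distinct nodes $i',j'$ in these respective intervals,
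$$|u_{i'j'}|\ge\rho-4Lt^\alpha\ge\rho/2.$$
By regularity, each interval contains at least $tn_0-2$ nodes. The pair $(i,j)$ always contributes, so $\|u\|_2\ge c\rho\max(1,tn_0)$. Since $\max(1,v)\ge v^\alpha$ for $v\ge0$,
$$\|u\|_2\ge c\rho\min\left(n_0\delta,\frac{n_0^\alpha\rho}{8L}\right)\ge\frac{c\min(n\delta,n^\alpha)}{\log n}\,\rho^2.$$
Also $\|u\|_2\ge\rho^2$. Both conditions in (1) pass to the closure. ∎

For the lower bounds we use moment matching, as in Tian et al. (2017) and Vinayak et al. (2019). We need a version with Lipschitz quantile functions.

**Lemma 6.** *For every integer $d\ge1$ there are 1-Lipschitz functions $q_\pm:[0,1)\to[1/4,3/4]$ such that the laws of $q_\pm(\eta)$ are at Wasserstein distance at least $c/d$. The mixtures $\int_0^1\mathrm{Ber}\{q_\pm(w)\}^{\otimes t}dw$ are equal if $t<d$. For every $t\ge1$, their total variation distance is at most $4t\exp\{-d^2/(2t)\}$.*

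*Proof.* Define $\chi(\cos\vartheta)=\sin\{(d+1)\vartheta\}$ for $0\le\vartheta\le\pi$. Orthogonality of the sine functions gives $\int_{-1}^1s^j\chi(s)\,ds=0$ for $0\le j<d$. The densities $1/2\pm\chi/4$ on $[-1,1]$ thus share their moments of order below $d$. They are at least $1/4$, so their quantile functions are 4-Lipschitz. Compose these with $s\mapsto1/2+s/4$ to obtain $q_\pm$.

The function $\varphi(\cos\vartheta)=\sin\vartheta\sin\{(d+1)\vartheta\}$ is $2(d+1)$-Lipschitz. Its integrals under the two densities differ by $\pi/8$. This proves the Wasserstein bound.

The probability of an event under $\mathrm{Ber}(z)^{\otimes t}$ is a polynomial $B(z)$ of degree at most $t$, with $|B(z)|\le(|z|+|1-z|)^t$ for complex $z$. Write
$$B\{\cos^2(\vartheta/2)\}=\sum_{j=0}^tb_j\cos(j\vartheta).$$
When $\operatorname{Im}\vartheta=v$, the left side has modulus at most $\cosh^tv\le\exp(tv^2/2)$. Shifting the Fourier integral for $b_j$ to $v=j/t$ gives $|b_j|\le2\exp\{-j^2/(2t)\}$. The terms with $j<d$ have equal means under the two mixing laws. Summing the remaining terms proves both claims. ∎

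**Proof of Theorem 1.** For (i), use Lemma 5 and apply Theorem 3 with $\ell=6\log n$ and $\varepsilon=\ell^{c_0}/m$.

For (ii), we give one example for each term of $r(n,\infty)$. First let $b(u)=(1/n-u)_+^\alpha$, and put
$$f(u,v,w)=\tfrac12+(w-\tfrac12)\min\{b(u),b(v)\},\qquad f'\equiv\tfrac12.$$
Both belong to $\mathcal F$. With probability $\binom n2(2n)^{-2}(1-1/n)^{n-2}\ge c$, two nodes lie in $[0,1/(2n))$ and all others lie in $[1/n,1)$. Only one edge probability then depends on $w$, and its mean is $1/2$. The two laws of a layer agree, while $W^2\ge(2n)^{-2\alpha}/12$.

Next take $d=\lceil32(n\delta)^2\rceil$ in Lemma 6. Let $f_\pm(u,v,w)=q_\pm(w)$ when $u,v<2\delta$, and let $f_\pm=1/2$ otherwise. The number $n_1$ of nodes in $[0,2\delta)$ is binomial. A binomial variable is at least the integer part of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). Together with Markov's inequality, this gives
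$$\mathrm{pr}\{\max(2,n\delta)\le n_1\le8n\delta\}\ge1/4.$$
On this event, $t=\binom{n_1}2$ satisfies $(n\delta)^2/4\le t<d$. The two laws of a layer agree, and $W^2\ge ct/d^2\ge c(n\delta)^{-2}$.

Choose the example corresponding to the larger term. Requiring regularity reduces its probability by at most $n^{-6}$. ∎

The remaining lower bounds use the standard two-point inequality. For a metric $D$ and data laws $\mathbb P_0,\mathbb P_1$ with targets $\theta_0,\theta_1$,
$$E_0D^2(\tilde\theta,\theta_0)+E_1D^2(\tilde\theta,\theta_1)\ge\tfrac12D^2(\theta_0,\theta_1)\{1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\}.\tag{19}$$

**Proof of Proposition 1.** Condition on the latent positions. The layer pieces and the grid of mesh $1/n$ generate at most $2n$ intervals. Hence some $\theta_*\in\Theta$ approximates $(P^k)$ entrywise within $(L+1)/n$. Its Euclidean error $s_0$ satisfies $s_0^2\le CK$.

A candidate $\theta$ with error $s>s_0$ can be selected only if $2\langle A-P,\theta-\theta_*\rangle\ge s^2-s_0^2$. By Hoeffding's inequality, this has probability at most $\exp\{-(s-s_0)^2/2\}$. For $K\ge n^3$,
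$$\log|\Theta|\le2np\log(n+1)+K\log(2n)\le CK\log n.$$
A union bound and integration give $E\sum_k\|\hat P^k-P^k\|_2^2\le CK\log n$.

For the lower bound, take $f=1/4+w/2$. Layer $k$ is then an Erdős–Rényi graph whose parameter $\theta$ is uniform on $[1/4,3/4]$, and the other layers are independent of it. For $\theta\in[1/4,1/2]$, the laws with parameters $\theta$ and $\theta+1/(4n)$ have Kullback–Leibler divergence at most $1/6$. Their total variation distance is thus below $1/2$. Apply (19) and integrate over $\theta$. ∎

**Proof of Theorem 2.** *Lower bound.* Condition on $\xi$ and apply (19) with $D=\sqrt{\mathcal L}$. Theorem 1(ii) gives the lower bound $c\,r(n,\infty)$.

For the remaining term, take $f_\pm(u,v,w)=q_\pm(w)$ with $d=\lceil3\sqrt{p\log K}\rceil$. By Lemma 6, the laws of all $K$ layers have total variation distance at most $4pK\cdot K^{-9/2}\le1/2$. The layer distributions satisfy $\mathcal L\ge c/d^2\ge c/(n^2\log K)$. Another application of (19) completes the lower bound.

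*Upper bound.* Write $\mu=\mu_{f,\xi}$ and $\ell=6\log n$. Suppose first that $\log K<10\ell^{c_0}$. Let $\mu_K$ be the empirical distribution of the $P^k$. Proposition 1 gives $EW^2(\hat\mu_{\rm LS},\mu_K)\le C\log n$. Couple $\mu_K$ and $\mu$ as far as possible within the at most $2n$ intervals used in its proof. The expected unmatched mass is at most $\sqrt{2n/K}$. Since $K\ge n^5$,
$$EW^2(\mu_K,\mu)\le pL^2/n^2+p\sqrt{2n/K}\le C.$$
The risk is at most $C\log n/n^2$, which is the required bound in this range of $K$.

Now suppose that $\log K\ge10\ell^{c_0}$, so that $n\le K^{1/360}$. Condition on a regular $\xi$, and let $\nu\in\mathcal M$ come from the pair with the same rounded list as $(f,\xi)$. Outside at most $2n$ cells of length $1/s$, the two probability matrices differ entrywise by at most $(2L+1)/s$. The total variation distance between Bernoulli products is at most the $\ell_1$ distance between their means. Thus
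$$\mathrm{TV}(\mathbb P_\nu,\mathbb P_\mu)\le Cn^2K^{-1/4}.$$

Put $\Delta_K=\max_{D\in\mathcal E}|\hat{\mathbb P}(D)-\mathbb P_\mu(D)|$. We have $\log|\mathcal M|\le sp\log(s+1)\le K^{1/3}$. Hoeffding's inequality therefore gives
$$\mathrm{pr}(\Delta_K>K^{-1/4})\le2|\mathcal M|^2\exp(-2\sqrt K)\le n^{-6}.$$
The class $\mathcal E$ attains the total variation distance between any two candidates. Hence, outside this event, the definition of $\hat\mu_{\rm MD}$ yields
$$\mathrm{TV}(\mathbb P_{\hat\mu},\mathbb P_\mu)\le3\,\mathrm{TV}(\mathbb P_\nu,\mathbb P_\mu)+2\Delta_K\le K^{-1/5}.$$
Both $\hat\mu$ and $\mu$ satisfy Lemma 5. Take
$$\varepsilon^2=\frac{\ell^{2c_0}}{m^2}+\frac{10\ell^{c_0}}{\log K}.$$
Then $\ell^{c_0}(1+\varepsilon^{-2})\le(\log K)/5$, and Theorem 3 gives
$$\mathcal L(\hat\mu,\mu)\le2\varepsilon^2/n^2\le C(\log n)^\kappa r(n,K).$$
The loss never exceeds one. The exceptional events, including irregular $\xi$, contribute at most $2n^{-6}\le r(n,K)$. ∎

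## 5. Discussion

For piecewise smooth multi-layer graphons, we have determined up to logarithms how much an unlimited number of layers reveals about the layer distribution. The two kinds of smoothness play different roles. The upper bound in Theorem 1 uses smoothness in $\eta$ only to make $N$ polynomial in $n$, and the example attaining $n^{-2-2\alpha}$ is linear in $\eta$. For fixed $\delta$, the exponent is thus set by node smoothness. Further node smoothness beyond Lipschitz cannot improve it: Lemma 6 with $d=p+1$ leaves a loss of order $n^{-4}$ for graphons that are constant in the node positions.

These results describe limits on information. Our estimators use exhaustive search, and the minimum distance estimator requires knowledge of $\mathcal F$. Theorem 2 also shows that a risk of $n^{-2-a}$, for $a>0$, requires $\log K\gtrsim n^a$. We have not optimized the power of $\log n$. The exact logarithmic factors, the rate for $K<n^5$, and efficient estimators are not addressed here.
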